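# Worst-case losses of evenly spaced and naive appointment schedules with strategic walk-in customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single exponential server of unit rate accepts customers during $[0,T]$. Scheduled customers have priority, and walk-in customers time their arrivals strategically. Karunarathne, Koopmans and Wang found numerically that the evenly spaced schedule loses little in this model, and that the naive schedule, which is optimised for uniform walk-in arrivals, loses almost nothing. We determine how far these observations extend. We assume that there are no early arrivals, that the walk-in load is bounded away from one, and that idle time has weight $\gamma\in[1/2,1)$. For fixed $\gamma$, if the mean number of walk-in customers is known within $\Delta\le T$, the best worst-case cost ratio has order $1+\min\{\Delta^3/T^2,\Delta^{1/3}\}$. Even spacing has worst-case ratio $\Theta(T^{1/3})$, the best order attainable without knowledge of demand. The naive schedule has ratio $O(1/(1-\gamma))$ for systems of every size. An example shows that this bound is sharp up to a power of $\log(1/(1-\gamma))$.

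## 1 Introduction

A clinic that accepts walk-in patients has to fix its appointments with incomplete information. It may not know how many such patients to expect, or how they will react to the schedule. Obtaining either kind of information takes effort, so it is useful to know what each is worth.

Karunarathne, Koopmans and Wang [7] introduced a model in which this question can be posed. A provider schedules $M$ customers in $[0,T]$. A Poisson number of walk-in customers, with mean $\lambda$, then choose their arrival times so as to minimise their own expected waits. The provider gives weight $\gamma$ to idle time and $1-\gamma$ to total waiting time.

Section 6 of [7] compares the best schedule found with two simpler ones, for $M=6$, $T=10$ and $\gamma=0.9$. Even spacing, which does not use $\lambda$, loses between 11% and 17%. The naive schedule, which uses $\lambda$ but assumes uniform arrivals, loses less than 3%.

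We study the worst case of both comparisons. The *loss* of a schedule is its equilibrium cost divided by the optimal equilibrium cost. Throughout, the service rate is one, early arrivals are excluded, $\gamma\in[1/2,1)$, and $\lambda\le(1-\delta)T$ for a fixed $\delta>0$. The experiments just described satisfy these assumptions. The number $M$ is unrestricted, so the system as a whole may be overloaded. Writing $\kappa=\gamma/(1-\gamma)$, our results are as follows.

- **Unknown demand (Theorem 5).** Fix $\gamma$. If $\lambda$ is known to lie in an interval of length $\Delta\le T$, the best loss that can be guaranteed has order $1+\min\{\Delta^3/T^2,\Delta^{1/3}\}$. Even spacing guarantees $O(T^{1/3})$, and no rule that ignores $\lambda$ guarantees a smaller order.
- **Unknown behaviour, upper bound (Theorem 9).** The naive schedule has loss at most $C\kappa$, where $C$ depends only on $\delta$. A constant-factor approximation for fixed $\gamma$ therefore requires no equilibrium computation.
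- **Unknown behaviour, lower bound (Theorem 10).** For every large $\kappa$ there is an instance in which every naive schedule has loss at least $c\kappa/(\log\kappa)^{7/2}$. The walk-in customers form a vanishing fraction of demand in these instances.

Neither the equilibrium nor the naive schedule has a closed form. We control the equilibrium by comparing it with a Poisson stream of constant rate. We control the naive schedule through the effects of removing or postponing one appointment.

Section 2 discusses earlier work, and Section 3 sets out the model. Section 4 bounds equilibrium costs. Sections 5 and 6 treat uncertainty about demand and about behaviour, respectively. Section 7 concludes.

## 2 Related literature

### 2.1 Appointment systems with exogenous demand

Discrete convexity of appointment costs was established by Kaandorp and Koole [6]. Wang, Liu and Wan [9] and Zacharias and Yunes [10] developed the theory for systems with exogenous walk-in customers. Our Lemma 6 uses a continuous-time form of this property, proved by the threshold rounding familiar from discrete convex analysis [8].

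Armony, Atar and Honnappa [1] analysed overloaded sessions with no-shows in fluid and diffusion scales. Their schedules consist of evenly spaced appointments followed by a block at closing time. We take this family from their work, together with the idea of trading queue length against idle time. Zhou, Ding, Huh and Wan [11] proved asymptotic optimality of constant spacing when the session length is unconstrained and the spacing can be tuned. Here the spacing is dictated by $M$ and $T$.

Bassamboo, Randhawa and Zeevi [2] compared forecast error with stochastic variability in capacity sizing, where the threshold is the square root of demand. In our problem forecast error starts to affect the order of the cost at $T^{2/3}$.

### 2.2 Strategic timing of arrivals

The arrival-time game is due to Glazer and Hassin [3]. Hassin and Kleiner [4] treated the case without early arrivals, and Haviv and Ravner [5] survey the field. Efficiency bounds in that literature compare equilibrium arrivals with centrally chosen arrivals. In our comparisons the customers are always in equilibrium, and the provider's information varies.

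Scheduled customers were added to the game in [7], which is the closest work. Our Lemma 2 is a variant of the comparison argument in its Proposition 1. The evidence on robustness in [7] is numerical, and we know of no earlier worst-case bounds for the two policies in this model.

## 3 Model and preliminaries

Service starts at time $0$, and arrivals are accepted in $[0,T]$, where $T\ge1$. Everyone who arrives is served. Service times are independent and exponential with mean one. Scheduled customers have non-preemptive priority. Each class is served in order of arrival, with ties broken uniformly at random.

A schedule $S$ consists of times $0\le t_1\le\dots\le t_M\le T$, and $A(t)$ counts those in $[0,t]$. Our results also hold if the times must be distinct, as in [7]. The schedules we construct have distinct times, and the cost under uniform arrivals is continuous in the appointment times.

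If walk-in customers use the arrival distribution $F$, their counting process $Y$ is Poisson with mean function $\Lambda=\lambda F$. Let $H$ be the expected total waiting time of both classes, and let $I$ be the expected idle time in $[0,T]$. The objective of [7] is $(1-\gamma)J$, where
$$J=H+\kappa I,\qquad \kappa=\gamma/(1-\gamma)\ge1 .$$

Fix $\delta\in(0,1/4]$ and assume that $0<\rho:=\lambda/T\le1-\delta$. The letters $c,C$ denote positive constants that depend only on $\delta$, unless stated otherwise. We write $x=M+\lambda-T$ for the excess demand, put $x_\pm=\max\{\pm x,0\}$, and define
$$\sigma=x_-+T^{2/3},\qquad \Psi=\Psi(x)=x_+^2+\frac{T^2}{x_-+T^{2/3}} .$$
Note that $\Psi\ge T/2$.

Let $W(t)$ be the expected wait of a tagged walk-in customer who arrives at $t$.

**Definition 1.** The distribution $F$ is an *equilibrium* with value $w$ if $W(t)\ge w$ on $[0,T]$, with equality $F$-almost everywhere.

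Equilibria are studied in [7]; Appendix A includes a short existence argument for completeness. An equilibrium has no atom in $(0,T]$, since arriving just before the atom would be better. All our estimates hold for every equilibrium.

Superscripts $e$ and $u$ indicate equilibrium and uniform arrivals. Set
$$J^*=\inf_S J^e(S),\qquad V(M)=\inf_S J^u(S),\qquad \operatorname{loss}(S)=J^e(S)/J^* .$$

**Definition 2.** A schedule $S$ is *naive* if $J^u(S)\le V(M)+1$.

This includes every exact minimiser of $J^u$.

**Representation of the queue.** Let $D$ be an independent unit-rate Poisson process of potential service completions. Put $X=A+Y-D$, with $X(0-)=0$. The number of unused completions and the number of customers present are
$$U(t)=-\min_{0-\le s\le t}X(s),\qquad N(t)=X(t)+U(t).$$
Consequently,
$$I=\mathbb EU(T),\qquad H=\mathbb E\int_0^\infty (N-1)_+\,dt=\mathbb E\int_0^\infty N\,dt-M-\lambda. \tag{3.1}$$
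Everyone present precedes a tagged customer, except that she wins each tie with another walk-in customer with probability $1/2$. Nobody overtakes her after $T$. Hence
$$W(t)\ge\tfrac12\mathbb EN(t),\qquad w\le W(T)\le \mathbb EN(T)=x+I. \tag{3.2}$$

Let $Z=X-\mathbb EX$, and suppose that the walk-in rate never exceeds $2$. Fix $t$, a sign, and one side of $t$. For $0<\theta\le1$ and real $z$,
$$\mathbb P\big(\pm(Z(v)-Z(t))\ge z+3\theta|v-t|\text{ for some $v$ on that side}\big)\le e^{-\theta z}. \tag{3.3}$$
This is the maximal inequality for an exponential supermartingale. It applies because the total jump rate is at most $3$ and $e^{\pm\theta}-1\mp\theta\le\theta^2$.

**Lemma 1.** *For every schedule and every $F$, we have $J\ge c(\mathbb EN(T))^2$ and $J\ge c\Psi$.*

*Proof.* Let $1/2\le\ell\le T/2$. The increment $X(s+\ell)-X(s)$ contains an independent Poisson term of mean $\ell$. Its expected absolute value is therefore at least $c\sqrt\ell$. It is also at most
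$$\mathbb E|N(s+\ell)-1|+\mathbb E|N(s)-1|+\mathbb E[U(s+\ell)-U(s)].$$
Integrate over $s\in[0,T-\ell]$ and use $\int_0^T\mathbb E|N-1|\,dt\le H+I\le J$. This gives
$$2J+\ell I\ge c_0T\sqrt\ell \tag{3.4}$$
for an absolute constant $c_0\in(0,1]$. Taking $\ell=1/2$ shows that $J\ge cT$.

Let $B=\mathbb EN(T)\ge x_+$. Waiting after $T$ contributes at least $B(B-1)/2$ to $H$, so $B^2\le4H+1\le CJ$.

It remains to prove $J\ge cT^2/\sigma$. If $B\ge\sigma$, this follows from $\sigma^3\ge T^2$. Otherwise $I=B-x\le2\sigma$, and we take $\sqrt\ell=c_0T/(4\sigma)$, so that $\ell\le T/2$. If $\ell<1/2$, then $T^2/\sigma\le CT\le CJ$. If $\ell\ge1/2$, then (3.4) gives $2J\ge c_0^2T^2/(8\sigma)$. ∎

## 4 Nash equilibrium costs

Let $W_r(t)$ be the expected wait at time $t$ when the other walk-in customers arrive at constant rate $r$ from time $0$.

**Lemma 2.** *If $r\ge\rho$, every equilibrium satisfies $w\le\sup_{0\le t\le\lambda/r}W_r(t)$.*

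*Proof.* Let $t$ minimise the continuous function $\Lambda(s)-rs$ on $[0,\lambda/r]$. The minimum is nonpositive. Thus $\Lambda(t)-\Lambda(s)\le r(t-s)$ for all $s\le t$, including $s=0-$.

Generate both arrival processes backwards from $t$, as time changes of one unit-rate Poisson process. Since $N(t)=\max_{s\le t}(X(t)-X(s))$, the equilibrium queue at $t$ is no longer than the constant-rate queue. The tagged customer's wait increases with this queue and is unaffected by later walk-in customers. Hence $w\le W(t)\le W_r(t)$. ∎

The mean net input under uniform arrivals is
$$a(t)=A(t)+\rho t-t,\qquad a(0-)=0 .$$
A bound on its increments controls the cost under both kinds of behaviour.

**Lemma 3.** *Let $G$ be the number of appointments after $T-2$. Suppose that $0<\eta\le1$, $h\ge1/\eta$, and*
$$a(t)-a(s)\le h-2\eta(t-s)\qquad(0-\le s\le t\le T-2). \tag{4.1}$$
*Put $p=\min\{1,e^{-\eta(\eta T-h)/3}\}$. Then*
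$$\max\{H^u,H^e\}\le C\,(Th+h^2+G^2+TGp).$$

*Proof.* If $T<2$, use $H\le\mathbb E(M+Y(T))^2$ and $G=M$. Otherwise put $T'=T-2$ and $r=\rho+\eta\le2$.

*Step 1: a tail bound.* Consider a tagged arrival at $t\le T'$ in the rate-$r$ system. Let $K(v)$ count the customers ahead of her at $v\in[t,T']$, with $K(v)=0$ once her service has begun. Let $X'$ be the net input with walk-in arrivals stopped at $t$. While she waits, $K(v)=\max_{s\le t}(X'(v)-X'(s))$. By (4.1),
$$\mathbb E[X'(v)-X'(s)]=a(v)-a(s)+\eta(t-s)-\rho(v-t)\le h-\eta(v-s)-r(v-t).$$
Applying (3.3) backwards from $v$, with $\theta=\eta/3$, gives
$$\mathbb P(K(v)>z)\le e^{-\eta(z+r(v-t)-h)/3},\qquad z\ge0. \tag{4.2}$$

*Step 2: uniform arrivals.* The rate-$r$ queue dominates the uniform one. Taking $v=t$ in (4.2) gives $\mathbb EN(t)\le4h$ and $\mathbb EN(t)^2\le Ch^2$ for $t\le T'$, in both systems. Therefore
$$H^u\le4hT+\mathbb E\big(N(T')+G+Y(T)-Y(T')\big)^2\le C(Th+h^2+G^2).$$

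*Step 3: walk-in customers in equilibrium.* Let $t\le\lambda/r$, so that $r(T'-t)\ge\eta T-4$. Suppose first that $t\le T'$. By (4.2), the expected wait accumulated before $T'$ is at most $4h/r$. The remaining expected wait is at most
$$\mathbb EK(T')+G\,\mathbb P(K(T')>0)\le4h+CGp.$$
If $t>T'$, then $\eta T<4$, so $p\ge e^{-4/3}$, and $W_r(t)\le4h+4+G$. Since $\lambda/r\le T$, Lemma 2 gives $\lambda w\le CT(h+Gp)$.

*Step 4: scheduled customers in equilibrium.* Let $N^0$ be the queue with all walk-in customers deleted. Let $N^1$ be the number of scheduled customers in the actual system, plus one if a walk-in customer is in service. Then $N^1\le N^0+1$ at all times. Indeed, an appointment raises both counts, and a potential completion lowers $N^1$ whenever $N^1\ge2$. Every other event leaves $N^1$ unchanged or at most one.

Thus walk-in customers add at most one to the expected wait of each scheduled customer. The total expected wait of the scheduled customers is at most $H^u+M$. Finally, (4.1) gives $M\le T+h+G$. ∎

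For $b\ge0$, define the *block schedule* $S_b$ as follows. Let $b'=\min\{\lceil b\rceil,M\}$. Space $M-b'$ appointments evenly from $0$ to $T$; if there is only one, place it at $0$. Put the other $b'$ at distinct unused times in $(T-1,T]$. In particular, $S_0$ is the evenly spaced schedule.

**Proposition 4.** *Under uniform arrivals and in every equilibrium, $S_b$ satisfies*
$$H\le C\Big(b^2+T+\frac{T^2}{b-x}\Big)\qquad\text{if } b-x\ge \tfrac12T^{2/3}, \tag{4.3}$$
$$H\le C\big(T^{3/2}+T(x_++b)+(x_++b)^2\big)\qquad\text{in all cases}. \tag{4.4}$$
*Moreover, both $J^*$ and $V(M)$ lie between $c\Psi$ and $C\Psi+\kappa T$.*

*Proof.* Put $d=b'-x\le T$. For $s\le t\le T-2$ we have $a(t)-a(s)\le1-d(t-s)/T$.

Under the hypothesis of (4.3), $d\ge\min\{b-x,\delta T\}\ge\delta T^{2/3}$ and $G\le b+4$. Apply Lemma 3 with $\eta=d/(2T)$ and $h=1/\eta$. Since $Tp\le CTe^{-cT^{1/3}}\le C$, we obtain (4.3).

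For (4.4), take $\eta=T^{-1/2}$ and $h=1+x_++2\sqrt T$, and use $G\le b+4+2x_+$.

If $x\le-T^{2/3}$, choose $b=0$. Otherwise choose $b=x_++T^{2/3}$. In both cases (4.3) gives $H\le C\Psi$. The last assertion follows from $I\le T$ and Lemma 1. ∎

## 5 Scheduling under demand uncertainty

Suppose that the provider knows $M$, $T$ and an interval $\mathcal I\subset(0,(1-\delta)T]$ containing $\lambda$. The walk-in customers play an equilibrium for the true $\lambda$. The best loss that can be guaranteed with accuracy $\Delta$ is
$$\operatorname{loss}^*(T,\Delta)=\sup_{M,\ |\mathcal I|\le\Delta}\ \inf_S\ \sup_{\lambda\in\mathcal I}\ \operatorname{loss}(S).$$
In this section constants may also depend on $\gamma$.

**Theorem 5.** *Fix $\gamma\in[1/2,1)$ and $\delta$. For $T\ge1$ and $0\le\Delta\le T$,*
$$\operatorname{loss}^*(T,\Delta)\asymp\begin{cases}1,&\Delta\le T^{2/3},\\ \Delta^3/T^2,&T^{2/3}\le\Delta\le T^{3/4},\\ \Delta^{1/3},&T^{3/4}\le\Delta\le T.\end{cases}$$
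*The evenly spaced schedule has loss at most $CT^{1/3}$ for all $M$ and all $\lambda\le(1-\delta)T$. It is thus optimal, up to a constant factor in the worst case, among rules that do not use $\lambda$.*

*Proof.* By Proposition 4, $J^*\asymp\Psi$. Since $\kappa I\le C\Psi$, it suffices to bound $H$ in the upper bounds.

*Step 1: the lower bound.* The loss is at least one, and $\operatorname{loss}^*$ is nondecreasing in $\Delta$. We may therefore assume that $T^{2/3}\le\Delta\le T/4$. Take $M=\lceil T/2\rceil$ and let $x$ range over $[-\Delta/2,\Delta/2]$. Then $T/4\le\lambda\le5T/8$. Put
$$b=\tfrac12\min\{\Delta,T\Delta^{-1/3}\}\ge\tfrac12T^{2/3},$$
and consider any schedule.

Suppose that $M-A(t)-(T-t)\ge b/2$ for some $t\in[0,T]$. Then $\mathbb EN(T)\ge b/2$ for every $\lambda$, so $J\ge cb^2$ by Lemma 1. At $x=-\Delta/2$ we have $J^*\le CT^2/\Delta$. The loss is at least
$$cb^2\Delta/T^2\ge c\min\{\Delta^3/T^2,\Delta^{1/3}\}.$$

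Otherwise take $x=b$. Then $A(t)+\lambda-t>b/2$ throughout $[0,T]$. The set of times with $\Lambda(t)\ge\lambda-b/4$ has positive equilibrium probability, so $W(t)=w$ at one of them. At this time (3.2) gives $w\ge\frac12\mathbb EX(t)\ge b/8$. Hence $J^e\ge\lambda w\ge cTb$, whereas $J^*\le Cb^2$. The loss is at least $cT/b\ge c\Delta^{1/3}$.

*Step 2: the upper bound.* We may assume that $\Delta\ge T^{2/3}$. Let $x$ range over $[x_0,x_1]$, where $x_1-x_0\le\Delta$. If $x_1\le-\Delta$, use $S_0$. If $x_0\ge\Delta$, use $S_{2x_1}$. In both cases (4.3) gives $H\le C\Psi$.

In the remaining case $|x|\le2\Delta$, so $\Psi\ge T^2/(3\Delta)$. The schedule $S_{3\Delta}$ has $H\le C\Delta^2$ by (4.3), and its loss is at most $C\Delta^3/T^2$.

Alternatively, use $S_b$ with $b=T\Delta^{-1/3}\ge T^{2/3}$. For $x\le b/2$, (4.3) gives $H\le Cb^2$, and the loss is at most $Cb^2\Delta/T^2=C\Delta^{1/3}$. For $x>b/2$, (4.4) gives $H\le C(Tx+x^2)$. Since $\Psi\ge x^2$, the loss is at most $C(1+T/b)\le C\Delta^{1/3}$. The provider chooses the schedule with the better guarantee.

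*Step 3: even spacing.* If $x\le-\frac12T^{2/3}$, then (4.3) gives $H\le C\Psi$. Otherwise $\Psi\ge c(x_+^2+T^{4/3})$, and (4.4) gives $H\le C(T^{3/2}+Tx_++x_+^2)\le CT^{1/3}\Psi$. ∎

The lower bound reflects a choice that the provider cannot avoid. A heavy concentration of late appointments is wasteful when demand is low. Without it, the last walk-in customer faces a long queue when demand is high, and in equilibrium every walk-in customer has the same expected wait as she does.

## 6 Scheduling under behavioural uncertainty

Now the provider knows $\lambda$ but plans for uniform arrivals.

### 6.1 Structure of a naive schedule

In this subsection $S$ is naive and all processes refer to uniform arrivals. Let $\tau(t)=\inf\{v\ge t:N(v)=0\}$, and let $\omega(t)$ be the time of the first unused completion after $t$. Removing a customer at $t$ lowers $N$ by one until $\tau(t)$. Adding one raises $N$ by one until $\omega(t)$.

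We repeatedly use the fact that a system restarted empty at time $s$ is dominated by the original system from time $s$ onwards.

**Lemma 6.** *For every appointment $t_j$ and every integer $k\ge1$,*
$$\mathbb E[\tau(t_j)-t_j]\le V(M+k)/k+\kappa+2 .$$

*Proof.* By (3.1), removing the appointment lowers $H$ by $\mathbb E[\tau(t_j)-t_j]-1$ and raises $I$ by at most one. Hence
$$\mathbb E[\tau(t_j)-t_j]\le V(M)-V(M-1)+\kappa+2.$$

Extend the cost to nonnegative, nondecreasing step functions $A$ with real values by the formula
$$\mathbb E\int_0^\infty(X+U)\,dt-A(T)-\lambda+\kappa\,\mathbb EU(T).$$
This is convex in $A$, because $U$ is a maximum of affine functions. Let $\xi$ be uniform on $[0,1)$. Replacing $A$ by $\lfloor A+\xi\rfloor$ replaces $X$ by $\lfloor X+\xi\rfloor$ and $\min X$ by $\lfloor\min X+\xi\rfloor$. The cost of $A$ is therefore the average cost of these rounded schedules. If $A(T)=M$, each of them has $M$ appointments.

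Mix schedules with $M-1$ and $M+k$ appointments in the ratio $k:1$. This yields $(k+1)V(M)\le kV(M-1)+V(M+k)$, and so $V(M)-V(M-1)\le V(M+k)/k$. ∎

**Lemma 7.** *Suppose that $\nu\ge\kappa+\mathbb E[\omega(v)-v]$ for all $v\in[0,T]$. If $t\ge0$, $\ell\ge2$ and $t+\ell\le T$, then*
$$\mathbb P(\tau(t)\le t+\ell)\ge\frac{\delta\ell}{2(\ell+\nu)} .$$

*Proof.* Between appointments, $N$ is an $M/M/1$ queue with load $\rho$. Started empty, such a queue is empty at any given later time with probability at least $1-\rho\ge\delta$. This settles the case with no appointment in $[0,t]$.

Otherwise let $t_j$ be the last such appointment. Put $v=t+\ell$ and $q=\mathbb P(\tau(t_j)\le v)$, and postpone this appointment to $v$.

If $\tau(t_j)>v$, this saves $v-t_j\ge\ell$ in $\int N\,dt$ and changes nothing after $v$. If $\tau(t_j)\le v$, it adds at most $\omega(v)-v$ to the integral and at most one to $U(T)$. By the strong Markov property and domination, the conditional expected added cost is at most $\nu$.

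Since $S$ is naive, $\ell(1-q)\le\nu q+1$. Thus $q\ge(\ell-1)/(\ell+\nu)$. Finally, if $\tau(t_j)<t$, the system is empty at $t$ with conditional probability at least $\delta$. Hence $\mathbb P(\tau(t)\le v)\ge\delta q$. ∎

**Lemma 8.** *Suppose that $\nu_0\ge\kappa$ and $\mathbb E[\tau(t_j)-t_j]\le\nu_0$ for every $j$. Then $G\le C\nu_0$, and (4.1) holds with some $\eta\in[c/\sqrt{\nu_0},1]$ and $1/\eta\le h\le C\sqrt{\nu_0}$.*

*Proof.* *Step 1: emptying from an arbitrary time.* Service has rate one, so $\mathbb EN(t)\le\mathbb E[\tau(t)-t]$. In particular, $\mathbb EN(t_j)\le\nu_0$. Comparison with an $M/M/1$ queue between appointments gives $\mathbb EN(t)\le\nu_0+1/\delta$ for every $t$. Since $\mathbb EN(T)\ge G-2$, it follows that $G\le C\nu_0$.

Let $t'$ be the first appointment after $t$, or $\infty$ if there is none. Optional stopping gives $\delta\,\mathbb E[\min\{\tau(t),t'\}-t]\le\mathbb EN(t)$. If $t'$ is finite, then also $\tau(t)\le\tau(t')$. Thus, for some $\nu_1$ with $\nu_0\le\nu_1\le C\nu_0$,
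$$\mathbb E[\tau(t)-t]\le\nu_1\qquad(t\ge0). \tag{6.1}$$

*Step 2: the next unused completion.* Fix $s$ and put $v=s+1+2\nu_1$. By (6.1), $N$ vanishes somewhere in $[s+1,v]$ with probability at least $1/2$. Add to $D$ one independent uniform point of $(s,s+1]$. On that event, the modified system has an unused completion in $(s,v]$.

The law of the modified process has density $D(s+1)-D(s)$ with respect to the original law. This density has second moment $2$. The Cauchy–Schwarz inequality therefore gives $\mathbb P(\omega(s)\le v)\ge1/8$.

Starting at $\tau(t)$, divide time into rounds, where a round beginning at $s$ ends at $\tau(s+1+2\nu_1)$. Each round begins empty. By domination, its conditional mean length is at most $1+3\nu_1$, and it contains an unused completion with conditional probability at least $1/8$. Hence
$$\mathbb E[\omega(t)-t]\le\nu_1+8(1+3\nu_1).$$
Lemma 7 therefore applies with $\nu=34\nu_1$.

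*Step 3: short intervals.* We claim that
$$a(t)-a(s)\le C\sqrt\nu\qquad(0-\le s\le t\le T-2,\quad t-s\le10\nu). \tag{6.2}$$
Assume $s<t$, and let $\mathcal B_k=[t+4-2^{k+1},\,t+4-2^k]$. Choose $n\ge2$ with $s\in\mathcal B_n$, treating $0-$ as immediately to the left of $0$. Put $m_k=\inf_{\mathcal B_k}a$ for $1\le k<n$, and $m_n=a(s)$.

Fix $k<n$ and $s'\in\mathcal B_{k+1}$ with $s'\ge s$. Since $2^k\le14\nu$, Lemma 7 shows that $N(v)=0$ for some $v\in\mathcal B_k$ with probability at least $\delta2^k/(30\nu)$. For this $v$ we have $X(v)\le X(s')$, and hence
$$Z(s')-Z(v)\ge m_k-a(s'),\qquad v-s'\le3\cdot2^k .$$
By (3.3) with $\theta=2^{-k/2}$, this has probability at most $\exp\{9-2^{-k/2}(m_k-a(s'))\}$. Consequently,
$$m_k-m_{k+1}\le2^{k/2}\Big(9+\log\frac{30\nu}{\delta2^k}\Big).$$
These bounds sum to at most $C\sqrt\nu$. Also $a(t)\le m_1+2$, because $\mathcal B_1=[t,t+2]$ and $a$ decreases at rate at most one. This proves (6.2).

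*Step 4: long intervals.* Let $s\ge0$ and $t=s+\beta\nu\le T-2$, where $\beta\ge10$ is a large constant. Consider three events.

- $N(v)=0$ for some $v\in[t-10\nu,t]$. By (6.1), this has probability at least $0.9$.
- $|Z(t)-Z(v)|\le15\sqrt\nu$ for all $v\in[t-10\nu,t]$. By Kolmogorov's inequality, this has probability at least $0.9$.
- $Z(t)-Z(s)\ge\frac12\sqrt{\beta\nu}$. By the Berry–Esseen theorem, this has probability at least $1/4$ for large $\beta$, uniformly in $\rho$ and $\nu\ge1$.

The events have a nonempty intersection. On it, $X(v)\le X(s)$ gives $a(v)-a(s)\le(15-\frac12\sqrt\beta)\sqrt\nu$. Together with (6.2), this yields $a(t)-a(s)\le-\sqrt\nu$ once $\beta$ is large enough.

Split a general interval into an initial piece shorter than $\beta\nu$ and pieces of length $\beta\nu$. Applying (6.2) a bounded number of times to the initial piece, we obtain
$$a(t)-a(s)\le C\sqrt\nu-\frac{t-s}{\beta\sqrt\nu}.$$
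This is (4.1) with $\eta=1/(2\beta\sqrt\nu)$ and $h=C\sqrt\nu\ge1/\eta$. ∎

### 6.2 A guarantee independent of system size

**Theorem 9.** *Let $\gamma\in[1/2,1)$, $T\ge1$, $M\ge1$ and $\lambda\le(1-\delta)T$. Every naive schedule satisfies*
$$J^e(S)\le C(\Psi+\kappa T),\qquad\text{and hence}\qquad \operatorname{loss}(S)\le C\kappa ,$$
*where $C$ depends only on $\delta$.*

*Proof.* Put $R=\Psi/T+\kappa$. Since $I\le T$, the first assertion follows once we show that $H^e\le CTR$. If $R>T$, then
$$H^e\le\mathbb E(M+Y(T))^2\le C(T^2+x_+^2)\le CTR.$$
Assume therefore that $R\le T$. We claim that the hypothesis of Lemma 8 holds with
$$\nu_0=C\min\{R^2,\sqrt{TR}\}.$$
The minimum is at least $R\ge\kappa$. By Lemma 6 it suffices to bound $V(M+k)/k$, and Proposition 4 gives $V(M+k)\le C\Psi(x+k)+\kappa T$.

If $R\ge T^{1/3}$, take $k=\lceil\sqrt{TR}\rceil$. Then $\Psi(x+k)\le2x_+^2+2k^2+T^{4/3}\le CTR$. Thus $V(M+k)/k\le C\sqrt{TR}\le CR^2$.

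If $R<T^{1/3}$, then $\Psi<T^{4/3}$, so $x<0$. Take $k=\lceil\sigma/2\rceil$. We have
$$(x+k)_-+T^{2/3}\ge\max\{\sigma/2-1,1\}\ge\sigma/4 .$$
Moreover, $(x+k)_+\le1$ unless $x_-<T^{2/3}$, in which case $(x+k)_+^2\le CT^{4/3}\le C\Psi(x)$. Hence $\Psi(x+k)\le C\Psi(x)$. Since $\sigma\ge T/R$, we get $V(M+k)/k\le CR^2\le C\sqrt{TR}$. The claim follows.

Lemmas 8 and 3 now give
$$H^e\le C\big(T\sqrt{\nu_0}+\nu_0^2+T\nu_0e^{-cT/\nu_0}\big)\le C\big(T\sqrt{\nu_0}+\nu_0^2\big)\le CTR.$$
The bound on the loss follows from $J^*\ge c\Psi\ge cT/2$. ∎

### 6.3 An example with almost linear loss

When idle time is expensive, the provider keeps a reserve of waiting customers. Walk-in customers have low priority, so a naive provider expects them to accumulate and eventually make up the whole reserve. Strategic customers will not wait that long. They come later, and the server runs out of work.

**Theorem 10.** *Let $\kappa$ be sufficiently large, put $L=\log\kappa$, and take*
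$$T=L^3,\qquad\lambda=2L^2,\qquad M=\lfloor T\rfloor+\lceil6L^2\rceil .$$
*Then $J^*\le CL^5$, while every equilibrium of every naive schedule $S$ has $I^e\ge cL^{3/2}$. Consequently,*
$$\operatorname{loss}(S)\ge c\,\frac{\kappa}{(\log\kappa)^{7/2}} .$$

*Proof.* Here $\rho=2/L$. Put $t_*=T/2$, so that $\sqrt{2Lt_*}=\rho t_*=L^2$.

*Step 1: a schedule that is good under every behaviour.* Place $\lceil6L^2\rceil$ appointments at distinct times in $[0,1/\kappa]$, and one at each of $1,\dots,\lfloor T\rfloor$. Then $A(t)\ge t+5L^2$ on $[1/\kappa,T]$. Applying (3.3) to $D$ alone, with $\theta=1/L$ and $z=2L^2$, gives
$$I\le1/\kappa+Te^{-2L}\le2/\kappa.$$
Moreover,
$$\sup_{t\le T}N(t)\le6L^2+2+Y(T)+2\sup_{t\le T}|D(t)-t|,$$
and the right side has second moment $O(L^4)$. Thus $H=O(TL^2+L^4)$. It follows that $J^*$ and $V(M)$ are both $O(L^5)$.

From now on $S$ is naive. In particular, $\kappa I^u\le CL^5$.

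*Step 2: the planned reserve is not too small.* Let $\varepsilon=L^{-2/3}$. We claim that
$$a(t)\ge(1-\varepsilon)\sqrt{2Lt}-2\qquad(1\le t\le T). \tag{6.3}$$
Suppose that this fails at $t$. Put $y=(1-\varepsilon)\sqrt{2Lt}$ and $k=\lfloor t+y\rfloor\ge t$. Under uniform arrivals, the independent events $Y(t)\le\rho t+1$ and $D(t)=k$ together imply $X(t)<0$, and hence $U(T)\ge1$.

The first event has probability at least $1/2$, since a Poisson median exceeds the mean by less than one. By Stirling's formula, the second has probability at least $e^{-y^2/(2t)}/(e\sqrt k)$. Since $y^2/(2t)\le L-L^{1/3}$, we get $\kappa I^u\ge c\exp(L^{1/3})/\sqrt T$. For large $L$ this contradicts $\kappa I^u\le CL^5$.

*Step 3: the planned reserve is not too large.* For every $v\le T$ we have $\mathbb E[\omega(v)-v]\le T+M+\lambda+1\le\kappa$. Lemma 7, with $\nu=2\kappa$, gives $\mathbb P(\tau(t_*)\le t_*+2)\ge ce^{-L}$ under uniform arrivals.

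This event implies $\sup_{v\le t_*+2}(-Z(v))\ge a(t_*)-2$. For $\theta=2/L$,
$$\log\mathbb Ee^{-\theta Z(t_*+2)}\le(1+\rho)(t_*+2)(e^\theta-1-\theta)=L+O(1).$$
Doob's inequality yields $ce^{-L}\le\exp\{L+O(1)-2a(t_*)/L\}$. Hence $a(t_*)\le L^2+CL$, that is,
$$A(t_*)-t_*\le CL. \tag{6.4}$$

*Step 4: almost no walk-in customers arrive by $t_*$.* Consider an equilibrium. We may assume that $I^e\le\sqrt T$, since otherwise we are done. Then (3.2) gives $w\le9L^2$.

Suppose that $\Lambda(t_*)>1$. There is then a time $t\le t_*$ with $\Lambda(t)\ge1$ and $W(t)=w$. We show that $W(t)\ge cL^{5/2}$, which is a contradiction for large $L$.

A walk-in customer cannot start service while $A(v)>D(v)$, because a scheduled customer is then present. Put $\ell=L^{5/2}$. Use (6.3), the identity $\rho v=\sqrt{2Lv}\sqrt{v/t_*}$, and the relations $\rho\ell=2\sqrt T$ and $\varepsilon\sqrt{2LT}=o(\sqrt T)$. For large $L$ they give
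$$A(v)-v\ge\tfrac12\sqrt{Lv}\qquad(1\le v\le t_*/4), \tag{6.5}$$
$$A(v)-v\ge-3\sqrt T\qquad(1\le v\le t_*+\ell). \tag{6.6}$$

Let $E$ be the event that $A>D$ throughout $[1,t_*/4]$. By (6.5) and Kolmogorov's inequality, the probability of a violation in any one dyadic interval is at most $8/L$. There are $O(\log L)$ such intervals, so $\mathbb P(E)\to1$. We distinguish three cases.

- Suppose that $t\le1$. With probability at least $(1-e^{-1})/(2e)$, another walk-in customer precedes the tagged one and $D(1)=0$. If $E$ also occurs, she waits until at least $t_*/4$.
- Suppose that $1<t\le t_*/8$. On $E$ she waits at least $t_*/8$.
- Suppose that $t_*/8<t\le t_*$. By the central limit theorem, $D(t)\le t-5\sqrt T$ with probability at least $c$. Since $\ell=o(T)$, with probability tending to one we have $D(v)-D(t)\le v-t+\sqrt T$ throughout $[t,t+\ell]$. If both events occur, (6.6) shows that she waits at least $\ell$.

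In every case $W(t)\ge c\ell$. Therefore $\Lambda(t_*)\le1$.

*Step 5: the idle time.* Since $U(T)\ge(-X(t_*))_+$, Step 4 and (6.4) give
$$I^e\ge\mathbb E(D(t_*)-t_*)_+-CL-1\ge c\sqrt T=cL^{3/2}.$$
Thus $J^e(S)\ge c\kappa L^{3/2}$, and Step 1 completes the proof. ∎

## 7 Conclusion

Under the assumptions of Section 3, the two robustness observations of [7] extend in different ways. For a fixed idle-time weight, ignoring strategic behaviour costs a bounded factor, whatever the size of the system. Ignoring demand costs a factor of order $T^{1/3}$ in the worst case, and even spacing already attains this order. Knowing $\lambda$ within $O(T^{2/3})$ is necessary and sufficient for a bounded worst-case loss. As $\gamma\to1$, the worst-case loss of the naive schedule is $(1-\gamma)^{-1+o(1)}$.

We have not optimised the constants, so the theorems give no numerical estimates for small sessions. The logarithmic gap between Theorems 9 and 10 remains open, as do the cases with early arrivals or with a walk-in load approaching one.

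## Appendix A. Existence of an equilibrium

Restrict walk-in arrivals to $\{0,T/n,\dots,T\}$. Expected waits are continuous in the grid probabilities. Kakutani's theorem therefore gives a grid equilibrium $\Lambda_n$, with waiting function $W_n$ and value $w_n\le M+\lambda$.

Suppose that a grid point $t>0$ has $\Lambda_n$-mass $m>0$. A customer arriving one step earlier starts service no later than one who arrives at $t$ and wins every tie. Hence $W_n(t-T/n)\le W_n(t)+T/n-m/2$, which forces $m\le2T/n$. Along a subsequence, $w_n\to w$ and $\Lambda_n$ converges uniformly to a continuous function $\Lambda$ on $[0,T]$, possibly with $\Lambda(0)>0$.

Generate all the walk-in processes as time changes of one Poisson process. Let grid points $s_n$ converge to $t$, where either $s_n=t=0$, or $t>0$ is not an appointment time. Almost surely the arrival times converge and the order of events is eventually constant. Waits are bounded by the total work, which has a finite second moment, so $W_n(s_n)\to W(t)$.

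Thus $W(t)\ge w$ at these times. The bound extends to positive appointment times because $W(s)\le W(t)+t-s$ for $s<t$. Every support point of $\Lambda$ is a limit of support points of $\Lambda_n$, and $\Lambda(0)>0$ implies $\Lambda_n(0)>0$ for large $n$. Hence $W=w$ almost everywhere with respect to $\Lambda$. ∎
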